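# On the size of co-biclique relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract.** An edge set of a graph is a dependent if it is not contained in the edge set of two disjoint cliques. Cornaz showed that one can optimize in polynomial time over the polytope $P$ given by $0\le x\le 1$ and $x(C)\le |C|-1$ for all dependents $C$. We prove that, for a graph with $m$ edges, $P$ is the projection of a system of $O(m^{3/2}\log^2 m)$ inequalities. Our main result is a nearly matching lower bound under a much weaker requirement. On cocktail party graphs, $\Omega(m^{3/2}/\log^3 m)$ inequalities are needed by any linear relaxation that merely implies $x(C)<|C|$ for the dependents with three edges. The margin may be arbitrarily small, and coefficients and extra variables are unrestricted. For the deletion form of the problem, smaller relaxations of these graphs therefore have infinite integrality gap. In contrast, on every graph $P$ has gap $\Theta(\log(t+2))$, where $2t$ is the order of a largest induced cocktail party graph.

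**Keywords.** Co-biclique, signed graph, extended formulation, monotone linear program.

**Mathematics Subject Classification.** 90C57, 68Q17, 05C22.

## 1. Introduction

Let $G=(V,E)$ be a simple graph with $n$ nodes, none of them isolated, and $m\ge2$ edges. A *co-biclique* is a set $E[U_1]\cup E[U_2]$, where $U_1,U_2$ are disjoint cliques. Following Cornaz [9], we call the subsets of co-bicliques *independents* and the other edge sets *dependents*. He described the minimal dependents and proved that linear optimization over
$$P=\{x\in[0,1]^E:\ x(C)\le |C|-1\ \text{ for every dependent } C\}$$
takes polynomial time. This supplies the bounds in his branch-and-cut algorithm for the maximum weight co-biclique problem.

We ask how small a linear program can take the place of $P$. A *relaxation* is a polyhedron $R\subseteq\mathbb R^E$ containing the incidence vector $\chi^B$ of every co-biclique $B$. Its *size* is the least number of inequalities in a linear system whose solution set projects onto $R$. Equations and extra variables are free, and coefficients are arbitrary reals. We say that $R$ *detects* a dependent $C$ if no point of $R$ has $x_e=1$ for all $e\in C$.

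Detecting all dependents is a weak requirement. It is met whenever $R$ satisfies $x(C)\le |C|-\varepsilon$ for all dependents and some $\varepsilon>0$. It is also met by every down-monotone polytope in $[0,1]^E$ whose integer points are the independents. Moreover, it is necessary for any guarantee on the deleted weight. To see this, put
$$\tau(w)=\min_{B\text{ co-biclique}} w(E\setminus B),\qquad \tau_R(w)=\inf_{x\in R}\ \sum_{e\in E}w_e(1-x_e).$$
The *gap* of $R$ is the least $\rho\ge1$ such that $\tau(w)\le\rho\,\tau_R(w)$ for all $w\ge0$. If $R$ misses a dependent $C$, then $w=\chi^C$ shows that the gap is infinite.

We prove that $P$ has size $O(m^{3/2}\log^2m)$, and that for some graphs every relaxation detecting all dependents has size $\Omega(m^{3/2}/\log^3m)$. In the worst case, then, weakening the inequalities of $P$ as far as possible saves only a polylogarithmic factor.

The study of size goes back to Yannakakis [17]. Chan, Lee, Raghavendra and Steurer [7] and Kothari, Meka and Raghavendra [13] obtained strong lower bounds for approximating cut problems. Their arguments leave an additive error, which has to be absorbed by a margin such as $\varepsilon$ above. Without a margin one arrives at the weak monotone linear programming gates of Oliveira and Pudlák [14] and the $\varepsilon$-sensitive nonnegative rank of Hrubeš [12]. Both papers ask for lower bounds for explicit functions, and we know of no earlier superlinear one. Our proof gives $\Omega(n^3/\log^3n)$ for distinguishing triangles from bipartite graphs. This extends to linear programs the bound of Alon and Boppana [2] for monotone Boolean circuits.

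The idea is to remove the error exactly. We build the undetected point as an affine combination of co-bicliques. Most inequalities hold at this point with room to spare. The remaining ones span a space of small dimension, and we satisfy them by a bounded correction of the coefficients.

Section 2 collects the tools. Section 3 gives the small description of $P$, and Section 4 proves the lower bound. Section 5 determines the gap of $P$ on every graph, up to an absolute constant factor.

## 2. Preliminaries

Let $\overline E$ be the set of non-edges of $G$, and let $\tilde G=(V,E\cup\overline E)$. A walk of $\tilde G$ is *odd* if it traverses non-edges an odd number of times. Every odd closed walk contains an odd cycle. For $F\subseteq E$, the graph $\tilde G_F$ has as nodes the set $V(F)$ of ends of edges of $F$. Its edges are those of $F$ and the non-edges inside $V(F)$.

**Lemma 2.1** ([9], Lemma 2.3)**.** *$F$ is an independent if and only if $\tilde G_F$ has no odd cycle.*

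The *cocktail party graph* $CP_t$ has nodes $a^+,a^-$ for $a\in[t]=\{1,\dots,t\}$, and its only non-edges are the pairs $a^+a^-$. It has $2t(t-1)$ edges. Let $t(G)$ be the largest $t$ such that $CP_t$ is an induced subgraph of $G$.

Each $\sigma\in\{\pm1\}^t$ defines a co-biclique $B_\sigma$, with cliques $\{a^{\sigma_a}:a\in[t]\}$ and $\{a^{-\sigma_a}:a\in[t]\}$. Every independent consisting of edges of $CP_t$ lies in some $B_\sigma$. For $a\ne b$,
$$a^+b^{\epsilon}\in B_\sigma\iff\sigma_a\sigma_b=\epsilon. \tag{1}$$
For $a<b<c$, the set
$$C_{abc}=\{a^+b^-,\ b^+c^-,\ c^+a^-\}$$
forms a cycle with three non-edges, so it is a dependent.

The next lemma is a form of the scaling theorem of Barthe [3] and Forster [11]. For a subspace $X\subseteq\mathbb R^I$ and $\omega\in\mathbb R^I$, write $\omega X=\{(\omega_ix_i)_{i\in I}:x\in X\}$.

**Lemma 2.2.** *Let $I$ be finite and nonempty, and let $X\subseteq\mathbb R^I$ have dimension at most $d$. There is a nonzero $\omega\in\mathbb R_+^I$ such that the orthogonal projection $\Pi$ onto $\omega X$ satisfies $\Pi_{ii}\le d/|I|$ for all $i$. In particular, $\|x\|_\infty\le d\|x\|_1/|I|$ for all $x\in\omega X$.*

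*Proof.* For $J\subseteq I$, let $r(J)$ be the dimension of the projection of $X$ on $\mathbb R^J$. Choose an inclusion-minimal nonempty $J$ with $\beta:=r(J)/|J|\le d/|I|$. Then $r(J')>\beta|J'|$ for every nonempty proper subset $J'$ of $J$.

If $r(J)=0$, take $\omega=\chi^J$. Otherwise write the projection as $\{(\langle a_i,\xi\rangle)_{i\in J}:\xi\in\mathbb R^{r(J)}\}$. For $u\in\mathbb R^J$ put
$$M(u)=\sum_{i\in J}e^{u_i}a_ia_i^{\mathsf T},\qquad \Phi(u)=\ln\det M(u)-\beta\sum_{i\in J}u_i .$$
Adding a constant to all $u_i$ does not change $\Phi$, so suppose $\min_i u_i=0$. Let $J_\theta=\{i:u_i>\theta\}$. By the greedy algorithm, the largest $u$-weight of a basis among the $a_i$ is $\int_0^\infty r(J_\theta)\,d\theta$. The Cauchy–Binet formula gives
$$\Phi(u)\ge\kappa+\int_0^\infty\big(r(J_\theta)-\beta|J_\theta|\big)\,d\theta\ge\kappa+\delta\max_i u_i,$$
where $\kappa$ and $\delta>0$ do not depend on $u$. Hence $\Phi$ attains its minimum. At a minimizer, $e^{u_i}a_i^{\mathsf T}M(u)^{-1}a_i=\beta$ for all $i\in J$. Take $\omega_i=e^{u_i/2}$ on $J$ and $\omega_i=0$ elsewhere. Then $\Pi_{ii}=\beta$ on $J$ and $\Pi_{ii}=0$ elsewhere.

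The last assertion follows from $x_i^2\le\Pi_{ii}\|x\|_2^2\le\Pi_{ii}\|x\|_\infty\|x\|_1$. □

For independent uniform signs $\epsilon_i$, we use the bound $\mathbb E\exp(\sum_i a_i\epsilon_i)\le\exp(\sum_i a_i^2/2)$ and the contraction principle of Ledoux and Talagrand.

**Lemma 2.3** (see [4], Theorem 11.6)**.** *Let $T\subseteq\mathbb R^I$ be bounded, with $0\in T$. Let $\varphi:\mathbb R\to\mathbb R$ be $1$-Lipschitz with $\varphi(0)=0$, and let $\Psi$ be convex and nondecreasing. Then*
$$\mathbb E\,\Psi\Big(\sup_{x\in T}\sum_i\epsilon_i\varphi(x_i)\Big)\le\mathbb E\,\Psi\Big(\sup_{x\in T}\sum_i\epsilon_ix_i\Big).$$

## 3. A small description of $P$

We start with a directed variant of the auxiliary graph of [9], whose construction is based there on a communication of Sebő.

**Definition 3.1.** The digraph $D$ has nodes $\mathrm{in}_i(v)$ and $\mathrm{out}_i(v)$ for $v\in V$ and $i\in\{0,1\}$. For each $i$, it has the following arcs:

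(a) $\mathrm{in}_i(u)\to\mathrm{out}_i(v)$ and $\mathrm{in}_i(u)\to\mathrm{out}_i(u)$, both *labelled* $uv$, for each ordered pair $(u,v)$ with $uv\in E$;

(b) $\mathrm{out}_i(v)\to\mathrm{in}_i(v)$, for each $v\in V$;

(c) $\mathrm{out}_i(u)\to\mathrm{in}_{1-i}(v)$, for each ordered pair $(u,v)$ with $uv\in\overline E$.

Given $x\in[0,1]^E$, an arc labelled $e$ has length $1-x_e$, and unlabelled arcs have length $0$. A *route* is a directed path from $\mathrm{in}_0(v)$ to $\mathrm{out}_0(u)$, where $uv\in\overline E$.

**Lemma 3.2.** *A vector $x\in[0,1]^E$ lies in $P$ if and only if every route has length at least $1$.*

*Proof. Necessity.* Let $F$ be the set of labels of a route from $\mathrm{in}_0(v)$ to $\mathrm{out}_0(u)$. The route leaves each of its in-nodes, and enters each of its out-nodes, by a labelled arc. So it visits only copies of nodes of $V(F)$. It uses an even number of arcs (c). Together with $uv$, it therefore gives an odd closed walk of $\tilde G_F$. Thus $F$ is a dependent, and the route has length at least $|F|-x(F)\ge1$.

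*Sufficiency.* Let $C$ be a dependent, and let $Q$ be an odd cycle of $\tilde G_C$ with the fewest edges. Then $Q$ has no chord in $\tilde G_C$. Choose $uv\in Q\cap\overline E$ and follow $Q\setminus\{uv\}$ from $v$ to $u$, using arcs (a) for edges and arcs (c) for non-edges. At a node lying on two edges of $Q\cap C$, insert an arc (b). At a node $z$ lying on two non-edges of $Q$, insert an arc $\mathrm{in}_i(z)\to\mathrm{out}_i(z)$ labelled by an edge of $C$ incident to $z$.

This gives a route with labels in $C$. The labels are distinct because $Q$ has no chord. Hence $|C|-x(C)\ge1$. □

**Theorem 3.3.** *$P$ has size $O(\min\{n^3,\ m^{3/2}\log^2m\})$.*

*Proof.* Call $(U,U')$ a *block* if $U,U'$ are disjoint node sets with no edge of $G$ between them. Suppose that $k$ blocks cover all ordered non-edges, where $(U,U')$ covers $U\times U'$. For each block, introduce a potential $\pi$ on the nodes of $D$, subject to
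$$\pi(\mathrm{in}_0(v))=0\ \ (v\in U'),\qquad \pi(\mathrm{out}_0(u))=1\ \ (u\in U),$$
and $\pi(\text{head})-\pi(\text{tail})\le\text{length}$ for every arc. Such a potential forces all routes of the block to have length at least $1$. Conversely, if they all do, the distance from $\{\mathrm{in}_0(v):v\in U'\}$, truncated at $1$, is such a potential. By Lemma 3.2, these systems together with $0\le x\le1$ project onto $P$.

Let $N[\cdot]$ denote closed neighbourhoods in $G$. The $n$ blocks $(V\setminus N[v],\{v\})$ give size $O(n^3)$. For the second bound we reduce both the number of blocks and the number of arcs.

**Claim 1.** $O(\sqrt m\log n)$ blocks suffice.

*Proof.* We use a random covering as in Alon [1]. Put $\Delta=\lfloor\sqrt m\rfloor$. Take $(V\setminus N[v],\{v\})$ for each of the at most $2\sqrt m$ nodes of degree larger than $\Delta$.

Next, put each node in $U$ independently with probability $p=1/(\Delta+2)$, and let $U'=V\setminus N[U]$. An ordered non-edge $(u,v)$ with $\deg v\le\Delta$ is covered with probability at least $p(1-p)^{\Delta+1}\ge p/3$. After $\lceil6(\Delta+2)\ln n\rceil$ independent trials, the expected number of uncovered pairs is less than $1$. *(Claim 1 is proved.)*

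**Claim 2.** $D$ can be replaced by a digraph with $O(m\log n)$ arcs and the same distances between the nodes of $D$.

*Proof.* Make $V$ the set of leaves of a balanced binary tree. In the order of the leaves, $V\setminus N[u]$ is a union of at most $\deg u+2$ intervals. It is therefore the leaf set of a union of $O(\deg u\cdot\log n)$ rooted subtrees.

For each $i$, add a copy of the tree, directed towards its leaves, and identify the leaf $v$ with $\mathrm{in}_{1-i}(v)$. Replace the arcs (c) leaving $\mathrm{out}_i(u)$ by arcs to the roots of those subtrees. All new arcs have length $0$. *(Claim 2 is proved.)*

Use potentials on this digraph for the blocks of Claim 1. Since $n\le2m$, the size is $O(m^{3/2}\log^2m)$. □

## 4. Detecting the dependents

The following definition describes the correction that we need. Expectations refer to the uniform distribution unless another one is indicated.

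**Definition 4.1.** Let $W$ be a linear space of real functions on a finite set $H$. A function $\epsilon:H\to\{\pm1\}$ is *balanced* for $W$ if there is $p:H\to\mathbb R$ such that

(a) $p=-1$ where $\epsilon=1$, and $1/2\le p\le3/2$ where $\epsilon=-1$;

(b) $\mathbb E[ph]=0$ for every $h\in W$.

**Lemma 4.2.** *Suppose that $\dim W\le d$ and that $\|h\|_\infty\le K\,\mathbb E|h|$ for all $h\in W$, where $d,K\ge1$. Let $\epsilon_1,\dots,\epsilon_N$ be independent uniform signs on $H$. Then at most $200\,d\ln(20KN)$ of them are not balanced for $W$.*

*Proof.* Let $I$ index the unbalanced signs, and assume $k=|I|>0$. Fix $i\in I$. As $p$ ranges over the functions satisfying (a) for $\epsilon_i$, the functionals $h\mapsto\mathbb E[ph]$ form a compact convex set that misses $0$. By separation, some $h_i\in W$ satisfies
$$0>\max_p\mathbb E[ph_i]=-\mathbb E[\epsilon_ih_i]+\tfrac14\,\mathbb E\big[(1-\epsilon_i)|h_i|\big].$$
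Let $\varphi(\xi)=(4\xi+|\xi|)/5$. This function is $1$-Lipschitz and positively homogeneous, and the inequality reads
$$\mathbb E[\epsilon_i\varphi(h_i)]>\tfrac15\,\mathbb E|h_i|. \tag{2}$$
In particular $h_i\ne0$.

The vectors $(h_i(\sigma))_{i\in I}$, for $\sigma\in H$, span a space $X\subseteq\mathbb R^I$ of dimension at most $d$. Take $\omega$ and $\Pi$ from Lemma 2.2. Put
$$v(\sigma)=(\omega_ih_i(\sigma))_{i\in I},\qquad S=\mathbb E\|v\|_1>0.$$
The hypothesis on $W$, applied to each $h_i$, gives $\|v(\sigma)\|_1\le KS$ for all $\sigma$. Define
$$Z(\sigma)=\max\Big\{\sum_{i\in I}\epsilon_i(\sigma)\varphi(x_i):\ x\in\omega X,\ \|x\|_1\le1\Big\}\in[0,1].$$
Multiplying (2) by $\omega_i$ and summing, we get
$$\frac S5<\mathbb E\big[Z\,\|v\|_1\big]\le\frac S{10}+KS\,\Pr[Z>1/10].$$
Hence
$$\Pr[Z>1/10]>\frac1{10K}. \tag{3}$$

We now bound this probability from above, as is done in sampling theorems for subspaces of $\ell_1$ [8, 16]. Write $\epsilon=(\epsilon_i)_{i\in I}$. For $x\in\omega X$ we have $\langle\epsilon,x\rangle=\langle\Pi\epsilon,x\rangle\le\|\Pi\epsilon\|_\infty\|x\|_1$. Row $i$ of $\Pi$ has squared norm $\Pi_{ii}\le d/k$. For $\theta>0$, Lemma 2.3 therefore gives
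$$\mathbb E\,e^{\theta Z}\le\mathbb E\,e^{\theta\|\Pi\epsilon\|_\infty}\le2k\exp\Big(\frac{\theta^2d}{2k}\Big).$$
With $\theta=k/(10d)$, Markov's inequality yields $\Pr[Z>1/10]\le2k\exp(-k/(200d))$. Comparison with (3) gives $k<200\,d\ln(20Kk)$. □

From now on let $t\ge3$, let $\Sigma=\{\pm1\}^t$, and let $H_{ab}=\{\sigma\in\Sigma:\sigma_a=\sigma_b\}$. For a function $f$ on $\Sigma$ and $A\subseteq\Sigma$, write $f(A)=\sum_{\sigma\in A}f(\sigma)$.

**Lemma 4.3.** *Let $g_1,\dots,g_s$ be nonnegative functions on $\Sigma$. For all but $O(s\log^3t+t^2\log t)$ triples $\{a,b,c\}\subseteq[t]$, there is $\lambda:\Sigma\to\mathbb R$ such that*
$$\lambda(\Sigma)=1,\qquad\lambda(H_{ab})=\lambda(H_{bc})=\lambda(H_{ac})=0,\qquad\sum_\sigma\lambda(\sigma)g_j(\sigma)\ge0\quad(1\le j\le s).$$

*Proof.* We may assume $s<t^3$. Put $g_0=1$ and $K=t^5$. The functions $g_j$ and $g_j\chi^{H_{ab}}$, for $0\le j\le s$ and $a<b$, span a space $X$ of dimension at most $K$. Lemma 2.2 gives a nonzero $\omega\ge0$ such that
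$$\|h\|_\infty\le K\,\mathbb E|h|\qquad\text{for all }h\in\omega X. \tag{4}$$
Let $f_j=\omega g_j$, so that $f_0=\omega$. For $j\ge1$, say that $f_j$ is *attached* to the pair $ab$ if
$$\mathbb E[f_j\,\sigma_a\sigma_b]>\tfrac19\,\mathbb E f_j .$$

**Claim 1.** Each $f_j$ is attached to $O(\log^2t)$ pairs.

*Proof.* This is a case of Chang's lemma [6], which is used in a similar way in [7]. Assume $f_j\ne0$, and let $\mu$ be the distribution proportional to $f_j$. Take a spanning forest of the graph of attached pairs, say with $r$ edges. Let $Y$ be the sum of $\sigma_a\sigma_b$ over these edges. Under the uniform distribution the summands are independent signs. Jensen's inequality and (4) give
$$e^{r/81}\le\exp(\mathbb E_\mu Y/9)\le\mathbb E_\mu e^{Y/9}\le K\,\mathbb E\,e^{Y/9}\le Ke^{r/162}.$$
So $r\le162\ln K$, and there are at most $r(r+1)/2$ attached pairs. *(Claim 1 is proved.)*

Let $W_{ab}$ be spanned by the restrictions to $H_{ab}$ of $f_0$ and of all $f_j$ attached to $ab$. Call a triple *good* if, for each way of naming its elements $a,b,c$, the function $\sigma_a\sigma_c$ on $H_{ab}$ is balanced for $W_{ab}$.

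**Claim 2.** All but $O(s\log^3t+t^2\log t)$ triples are good.

*Proof.* A member of $W_{ab}$, extended by zero, lies in $\omega X$. So (4) holds for it, and still holds when the mean is taken over $H_{ab}$. On $H_{ab}$, the functions $\sigma_a\sigma_c$ with $c\ne a,b$ are independent uniform signs. By Lemma 4.2, only $O(\dim W_{ab}\cdot\log t)$ of them are unbalanced. By Claim 1, $\sum_{a<b}\dim W_{ab}=O(t^2+s\log^2t)$. *(Claim 2 is proved.)*

Fix a good triple $\{a,b,c\}$, and let $A=\{\sigma:\sigma_a=\sigma_b=\sigma_c\}$. The four sets
$$A,\qquad H_{ab}\setminus A,\qquad H_{bc}\setminus A,\qquad H_{ac}\setminus A$$
partition $\Sigma$. The three functions given by Definition 4.1 all equal $-1$ on $A$. They therefore combine into one function $p$ on $\Sigma$, with $p=-1$ on $A$ and $p\ge1/2$ elsewhere.

**Claim 3.** $(pf_j)(\Sigma)\ge0$ for $1\le j\le s$.

*Proof.* Suppose that $f_j$ is attached to a pair of the triple, say $ab$. Then $(pf_j)(H_{ab})=0$, and $pf_j\ge0$ outside $H_{ab}$.

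Otherwise, the identity $4\chi^A=1+\sigma_a\sigma_b+\sigma_b\sigma_c+\sigma_a\sigma_c$ gives $f_j(A)\le f_j(\Sigma)/3$. Hence
$$(pf_j)(\Sigma)\ge\tfrac12f_j(\Sigma\setminus A)-f_j(A)\ge0 .$$
*(Claim 3 is proved.)*

Since all three spaces contain the restriction of $f_0=\omega$, the function $p\omega$ sums to zero on each of $H_{ab},H_{bc},H_{ac}$. It thus sums to $\omega(A)$ on each of the three parts other than $A$, and $(p\omega)(\Sigma)=2\omega(A)$. If $\omega(A)$ were zero, then $\omega$ would vanish on all four parts, which it does not. So $\lambda=p\omega/(2\omega(A))$ has the required properties. □

We can now prove the main result.

**Theorem 4.4.** *Let $G$ contain $CP_t$ as an induced subgraph, with $t\ge3$. A relaxation of size $s$ detects only $O(s\log^3t+t^2\log t)$ of the $\binom t3$ dependents $C_{abc}$. In particular, a relaxation detecting all dependents with three edges has size $\Omega(t^3/\log^3t)$.*

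*Proof.* Let $R$ be the projection of a system with $s$ inequalities. For each $\sigma\in\Sigma$, choose a solution $z_\sigma$ that projects to $\chi^{B_\sigma}$. Let $g_j(\sigma)\ge0$ be the slack of the $j$th inequality at $z_\sigma$.

Consider a triple for which Lemma 4.3 provides $\lambda$, and put $z=\sum_\sigma\lambda(\sigma)z_\sigma$. As an affine combination of solutions, $z$ satisfies the equations of the system. Its $j$th slack is $\sum_\sigma\lambda(\sigma)g_j(\sigma)\ge0$. So its projection $x$ lies in $R$. By (1),
$$x_{a^+b^-}=1-\lambda(H_{ab})=1,$$
and likewise for the other two edges of $C_{abc}$. Thus $C_{abc}$ is not detected. □

Taking $G=CP_t$ and using Theorem 3.3, we obtain the exponent.

**Corollary 4.5.** *Over graphs with at most $m$ edges, the worst-case minimum size of a relaxation detecting all dependents lies between $\Omega(m^{3/2}/\log^3m)$ and $O(m^{3/2}\log^2m)$. Over graphs with at most $n$ nodes, it lies between $\Omega(n^3/\log^3n)$ and $O(n^3)$. The polytope $P$ meets both upper bounds.*

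The same argument applies to monotone linear programs for triangles.

**Corollary 4.6.** *Let $R\subseteq\mathbb R^{E(K_t)}$ be a polyhedron. Suppose that $R$ contains a point $x\ge\chi^F$ whenever $F$ is bipartite, and no such point when $F$ is a triangle. Then $R$ has size $\Omega(t^3/\log^3t)$.*

*Proof.* The polyhedron $R'=\{x':0\le x'\le x\text{ for some }x\in R\}$ needs at most $t^2$ more inequalities than $R$. It contains the incidence vector of every cut $\{ab:\sigma_a\ne\sigma_b\}$, and none of its points equals $1$ on a triangle. Repeat the proof of Theorem 4.4 for $R'$, with these cuts in place of the $B_\sigma$. □

## 5. The gap of $P$

By Theorem 4.4, relaxations of size $o(t(G)^3/\log^3t(G))$ have infinite gap for large $t(G)$. The same parameter governs the gap of $P$. The upper bound below adapts the random partition of Calinescu, Karloff and Rabani [5]. The lower bound uses graphs of large girth, as Poljak and Tuza [15] did for maximum cuts.

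**Theorem 5.1.** *For every graph $G$, the gap of $P$ is $\Theta(\log(t(G)+2))$, with absolute constants.*

*Proof.* Write $t=t(G)$.

*Upper bound.* Let $x\in P$ and $y=1-x$. Let $c(v)$ be the minimum of $y_e$ over the edges at $v$. In $\tilde G$, give an edge $e$ the length $y_e$ and a non-edge $uv$ the length $(c(u)+c(v))/2$. Let $d$ be the resulting distance.

Every odd cycle $Q$ has length at least $1$. Indeed, take $Q\cap E$ and add a cheapest edge at each node lying on two non-edges of $Q$. This is a dependent, and its $y$-value is at most the length of $Q$.

Let $L=\{v:c(v)\le1/7\}$, and let $S$ be the node set of a maximal induced matching in the complement of $G[L]$. Then $|S|\le2t$. By maximality, both ends of any non-edge inside $L$ are within distance $2/7$ of $S$.

Choose $r$ uniformly in $(2/7,3/7)$ and, independently, a uniform ordering of $S$. For $a\in S$ and $v\in V$, put
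$$I_a(v)=[\,d(a,v)-c(v)/2,\ d(a,v)+c(v)/2\,].$$
Say that $a$ *reaches* $v$ if $\min I_a(v)\le r$, and *holds* $v$ if $\max I_a(v)\le r$. The *centre* of $v$ is the first node of $S$ that reaches it, if there is one. Let $F$ consist of the edges $e$ with $y_e\le1/7$ such that either neither end has a centre, or both ends have the same centre and are held by it.

**Claim 1.** $F$ is an independent.

*Proof.* Let $uv$ be a non-edge inside $V(F)\subseteq L$. Both ends have centres and are held by them. Since $I_a(u)$ meets $I_a(v)$ for every $a$, each of these centres reaches both ends. So they coincide.

Hence all nodes of an odd cycle of $\tilde G_F$ would be held by one centre $a$. Fix a shortest path from $a$ to each of them. By parity, some edge of the cycle forms an odd closed walk with the paths to its two ends. This walk has length at most $2r+1/7<1$, a contradiction. *(Claim 1 is proved.)*

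**Claim 2.** $\Pr[e\notin F]\le\big(7+14\sum_{j=1}^{2t}1/j\big)\,y_e$ for every $e\in E$.

*Proof.* We may assume that $e=uv$ has $y_e\le1/7$. The smallest interval $J_a$ containing $I_a(u)\cup I_a(v)$ has length at most $2y_e$. If $e\notin F$, then some node of $S$ reaches $u$ or $v$, and the first such node $a$ satisfies $r\in J_a$.

Number $S$ as $a_1,a_2,\dots$ by nondecreasing $\min J_a$. For that first node to be $a_j$, it must precede $a_1,\dots,a_{j-1}$ in the random ordering. This has probability $1/j$. Independently, $\Pr[r\in J_{a_j}]\le14y_e$. Now sum over $j$. *(Claim 2 is proved.)*

Taking expectations gives $\tau(w)\le O(\log(t+2))\sum_ew_ey_e$ for all $w\ge0$.

*Lower bound.* Since the gap is at least $1$, we may assume $g=\lfloor\log_{16}t\rfloor\ge3$. By Erdős and Sachs [10], there is a $16$-regular graph $\Gamma$ of girth at least $g$ on a node set $[q]$ with $q\le16^g\le t$. Give its $8q$ edges independent uniform signs $\epsilon_{ab}$, and put
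$$F=\{a^+b^{\epsilon_{ab}}:ab\in E(\Gamma),\ a<b\}.$$
By (1) and Hoeffding's inequality, a fixed $B_\sigma$ misses fewer than $2q$ edges of $F$ with probability at most $e^{-q}$. Only the $2^q$ restrictions of $\sigma$ to $[q]$ matter. So some choice of signs gives $\tau(\chi^F)\ge2q$.

A subset of $F$ with fewer than $g$ edges corresponds to a forest of $\Gamma$, so by (1) it lies in some $B_\sigma$. Therefore $(1-1/g)\chi^F\in P$, and $\tau_P(\chi^F)\le8q/g$. The gap is at least $g/4$. □

## Conclusion

In the worst case, the dependent-set polytope is as small as any relaxation that detects the dependents, up to a polylogarithmic factor. For the deleted weight, the exponent $3/2$ is a threshold: $O(m^{3/2}\log^2m)$ inequalities always give a logarithmic gap, while on cocktail party graphs $o(m^{3/2}/\log^3m)$ inequalities give no finite gap.

We have not determined the exact power of the logarithm. The lower bound also does not cover integer formulations that exclude each $\chi^C$ but keep fractional points equal to $1$ on $C$. It would be interesting to know whether Lemma 4.2 can be iterated to give superpolynomial bounds when two cliques are replaced by three.

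## References

[1] N. Alon, Covering graphs by the minimum number of equivalence relations. *Combinatorica* **6** (1986) 201–206.

[2] N. Alon and R.B. Boppana, The monotone circuit complexity of Boolean functions. *Combinatorica* **7** (1987) 1–22.

[3] F. Barthe, On a reverse form of the Brascamp–Lieb inequality. *Invent. Math.* **134** (1998) 335–361.

[4] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*. Oxford University Press (2013).

[5] G. Calinescu, H. Karloff and Y. Rabani, Approximation algorithms for the 0-extension problem. *SIAM J. Comput.* **34** (2005) 358–372.

[6] M.-C. Chang, A polynomial bound in Freiman's theorem. *Duke Math. J.* **113** (2002) 399–419.

[7] S.O. Chan, J.R. Lee, P. Raghavendra and D. Steurer, Approximate constraint satisfaction requires large LP relaxations. *J. ACM* **63** (2016); arXiv:1309.0563.

[8] M.B. Cohen and R. Peng, $\ell_p$ row sampling by Lewis weights, in *Proc. 47th STOC* (2015) 183–192.

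[9] D. Cornaz, On co-bicliques. *RAIRO Oper. Res.* **41** (2007) 295–304.

[10] P. Erdős and H. Sachs, Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe* **12** (1963) 251–257.

[11] J. Forster, A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. System Sci.* **65** (2002) 612–625.

[12] P. Hrubeš, On $\epsilon$-sensitive monotone computations. *Comput. Complexity* **29** (2020).

[13] P.K. Kothari, R. Meka and P. Raghavendra, Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs, in *Proc. 49th STOC* (2017); arXiv:1610.02704.

[14] M. de Oliveira Oliveira and P. Pudlák, Representations of monotone Boolean functions by linear programs. *ACM Trans. Comput. Theory* **11** (2019).

[15] S. Poljak and Zs. Tuza, The expected relative error of the polyhedral approximation of the max-cut problem. *Oper. Res. Lett.* **16** (1994) 191–198.

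[16] M. Talagrand, Embedding subspaces of $L_1$ into $\ell_1^N$. *Proc. Amer. Math. Soc.* **108** (1990) 363–369.

[17] M. Yannakakis, Expressing combinatorial optimization problems by linear programs. *J. Comput. System Sci.* **43** (1991) 441–466.
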